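# Closure of Degree-Corrected Block Models under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge flipping turns a stochastic block model into another stochastic block model, but it does not turn a degree-corrected block model (DCBM) into another DCBM. We ask whether any private mechanism does. Exact closure is impossible for every nontrivial mechanism that treats nodes symmetrically. Closure in total variation is possible if the network is slightly thinned, and we determine exactly how much thinning is needed. When expected degrees are of order $n^\alpha$, the price is a constant number $c_\ell(\varepsilon)$ of edges per node, where $\ell=\lfloor 1/(2\alpha)\rfloor$. This constant solves a moment problem, is of order $\ell/\varepsilon^2$ for $\varepsilon\le1$, and has a closed form for $1/4<\alpha<1/2$. Above this price, a locally private protocol produces a network indistinguishable from a real one. Below it, even a trusted curator's output can be detected with probability tending to one. These results hold for the Poisson DCBM at every noncritical $\alpha\in(0,1)$, and for the binary DCBM when also $\alpha<1/3$.

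## 1 Introduction

A synthetic network is most useful when it follows the same model as the network it replaces, since methods developed for that model then apply without correction. Hehir, Slavković and Niu (2022) observed that the stochastic block model (SBM) is closed in this sense under the edge-flip mechanism, and that the degree-corrected block model (DCBM) of Karrer and Newman (2011) is not. For the DCBM they used a weaker property: a downshifted copy of the flipped network has the original *expectation*, up to a scalar. Its law is not a DCBM, and their clustering guarantees at a fixed privacy budget require degrees above $\sqrt n$.

We ask whether a private mechanism can preserve the *law* up to a scalar. Given one network from $\mathrm{DCBM}(\theta,\psi,B)$ with unknown parameters, can it output a network from $\mathrm{DCBM}(\theta,\psi,\rho B)$, and how close to one can $\rho$ be? Deleting each edge with probability $1-\rho$ gives this law, but every surviving edge is disclosed.

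Suppose that expected degrees are at least $d=n^\alpha$ and of that order, and write $\rho=1-c/d$. We prove that the optimal total variation error tends to zero when $c$ exceeds a constant $c_\ell(\varepsilon)$, and to one when $c$ is below it. The constant is a step function of $\alpha$ that can jump only at $1/2,1/4,1/6,\dots$, and it grows without bound as $\alpha\to0$. It is the same for local and central privacy. For example, when $\varepsilon=1$ and $1/4<\alpha<1/2$, privacy costs $7.91\ldots$ edges per node.

The closest earlier work on networks is by Karwa and Slavković (2016), who build synthetic graphs from degrees with discrete Laplace noise, and by Qin et al. (2017), who use locally perturbed counts of edges into groups. Mandal and Nandy (2026) give minimax estimation rates for private degree models. These works do not determine how close the law of the output can be to the model. Private sampling in total variation was introduced for independent records by Raskhodnikova et al. (2021). Cheu and Nayak (2024) extend it to many output records and bound the order of the sample complexity. Awan and Cai (2020) show that sampling from a fitted model is inconsistent in total variation, and propose a correction in fixed dimension. Our setting has a single network and more than $n$ unknown parameters, and we seek the exact additive loss. To our knowledge, this loss has not been determined before.

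Section 2 sets up the models. Section 3 defines privacy and rules out exact closure. Section 4 constructs the mechanism, and Section 5 states the matching upper and lower bounds. Section 6 discusses limitations, and Section 7 contains the remaining proofs.

## 2 Network Models and Notation

Let $\theta\in[k]^n$ assign the nodes to blocks $C_1,\dots,C_k$, the smallest of size $n_{\min}$. For $\psi\in(0,1]^n$ and symmetric $B\in(0,1]^{k\times k}$, put $P_{ij}=\psi_i\psi_jB_{\theta_i\theta_j}$. We use $\mathrm{DCBM}(\theta,\psi,B)$ for either of two models, both independent across unordered pairs.

- In the **binary model**, used by Hehir et al., $Y_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$, and $Y_{ii}=0$.
- In the **Poisson model**, the original one of Karrer and Newman, $Y_{ij}\sim\mathrm{Poi}(P_{ij})$ for $i<j$. Node $i$ has $\mathrm{Poi}(P_{ii}/2)$ loops, and $Y_{ii}$ is twice their number.

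Write $D_i=\sum_jY_{ij}$ for the degree of $i$, and $\mu_i=\sum_jP_{ij}$. For $a\ne b$, let $m_{ab}$ count the edges between $C_a$ and $C_b$. Set
$$S_a=\sum_{i\in C_a}D_i,\qquad \Lambda_a=\sum_{i\in C_a}\mu_i,\qquad \omega_{ab}=\sum_{i\in C_a,\,j\in C_b}P_{ij}.$$

In the Poisson model with $\theta$ known, the statistic $T=(D,(m_{ab})_{a<b})$ is sufficient. Given $T$, the network follows the *block configuration model*. Node $i$ receives $D_i$ stubs, each block $a$ assigns $m_{ab}$ uniformly chosen stubs to each other block $b$ and keeps the rest, and stubs are then matched uniformly. We call a value of $T$ *even* if $S_a-\sum_{b\ne a}m_{ab}$ is even for every $a$.

Fix $k\ge1$, $A\ge3k$ and $\alpha\in(0,1)$, and put $d=n^\alpha$. Let $\lambda_B$ be the smallest absolute eigenvalue of $B$. The class $\mathcal P_n$ consists of the parameters satisfying
$$n_{\min}\ge \frac nA,\qquad \psi_i\ge\frac1A,\qquad \frac{d}{An}\le B_{ab}\le\frac{Ad}{n},\qquad \lambda_B\ge\frac d{An},\qquad \min_i\mu_i\ge d .$$
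Mechanisms may use $k$ and $d$, but not $\theta$, $\psi$ or $B$. Asymptotic statements are uniform over $\mathcal P_n$, and $C$ denotes a constant that may change between lines. We write TV for total variation distance, and $\mathsf PK$ for the image of a law $\mathsf P$ under a Markov kernel $K$.

## 3 Closure as a Property of Privacy Mechanisms

### 3.1 Defining Privacy

**Definition 1 (Edge DP).** A mechanism $\mathcal M$ is *$\varepsilon$-edge differentially private* if $\Pr(\mathcal M(Y)\in E)\le e^\varepsilon\Pr(\mathcal M(\tilde Y)\in E)$ for every event $E$ and all networks $Y,\tilde Y$ that differ by one edge or loop.

**Definition 2 (Relationship DP).** In a *local protocol*, each report of a node is a randomized function of its own row of $Y$, the earlier reports and public randomness. The protocol is *$\varepsilon$-relationship DP* if its whole transcript is $\varepsilon$-edge DP.

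Definition 2 is the multi-round form of the notion of Imola, Murakami and Chaudhuri (2021). Our upper bound satisfies Definition 2, and our lower bounds assume only Definition 1. The budget $\varepsilon>0$ is fixed throughout.

### 3.2 Exact Closure

Call a mechanism *equivariant* if it commutes in law with relabelings of the nodes. The failure of closure is not special to edge flipping. Every equivariant mechanism that preserves independence acts on the model like a possibly asymmetric edge flip.

**Theorem 3.1.** *Let $\mathcal M$ be an equivariant mechanism from binary networks to binary networks on $[n]$. Fix $\theta$ with $\binom{n_{\min}-1}{2}\ge n$. Suppose that $\mathcal M(Y)$ has independent edges whenever $Y\sim\mathrm{DCBM}(\theta,\psi,B)$. Then its edge probabilities are $x+yP_{ij}$ for constants $x,y$. If $\mathcal M$ is also $\varepsilon$-edge DP and its output is always a DCBM with memberships $\theta$, then $y=0$.*

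*Proof.* Fix $B$. The probability of any output event is a polynomial in $\psi$, of degree at most $n-1$ in each $\psi_u$. Let $r_{ij}$ be the probability that the output contains $ij$. If some $r_{ij}$ vanishes identically, equivariance shows that the output is always empty, and we are done. Otherwise, since the complete graph has probability $\prod_{i<j}r_{ij}$, at most $n-1$ of the $r_{ij}$ depend on $\psi_u$.

Suppose that $r_{ij}$ depends on $\psi_u$ for some $u\notin\{i,j\}$. By equivariance, the same holds for every pair that avoids $u$ and has the same block labels. There are at least $\binom{n_{\min}-1}2\ge n$ such pairs, a contradiction. We may therefore evaluate $r_{ij}$ with all other $\psi_u$ set to zero. The input is then either empty or the single edge $ij$, so $r_{ij}=x+yP_{ij}$. By equivariance, $x$ and $y$ do not depend on the pair.

For four nodes in block $a$, a DCBM must satisfy
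$$0=r_{12}r_{34}-r_{13}r_{24}=xyB_{aa}(\psi_1-\psi_4)(\psi_2-\psi_3).$$
Hence $xy=0$. Privacy gives $0\le x+y\le e^\varepsilon x$, so $x=0$ also forces $y=0$. ∎

### 3.3 Approximate Closure

We therefore allow a vanishing error. For a constant $c\ge0$, put $q=c/d$ and $\rho=1-q$, and define
$$\mathrm{err}_n(\mathcal M,c)=\sup_{\mathcal P_n}\ \mathrm{TV}\big(\mathcal M(Y),\ \mathrm{DCBM}(\theta,\psi,\rho B)\big),\qquad Y\sim \mathrm{DCBM}(\theta,\psi,B).$$
In the target law, a node of expected degree $d$ has lost $c$ edges on average.

## 4 A Moment-Matching Mechanism with Approximation Bounds

Thinning subtracts roughly $\mathrm{Poi}(c)$ from a degree. Poisson noise is not private, so we replace it by private noise with the same low-order moments. A mismatch in moment $j$ changes the law of one degree by a relative amount $d^{-j/2}$. Across $n$ nodes, this becomes visible when $d^j\ll n$.

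**Definition 3.** A law $\nu$ on $\mathbb Z$ is *$\kappa$-smooth* if $e^{-\kappa}\le\nu(s+1)/\nu(s)\le e^\kappa$ for all $s$. From now on $\kappa=\varepsilon/2$. For integers $\ell\ge0$, let
$$c_\ell(\varepsilon)=\inf\{c>0:\ \text{some $\kappa$-smooth law has the same first $2\ell$ moments as }\mathrm{Poi}(c)\}.$$

In particular $c_0(\varepsilon)=0$. Call a law *tame* if it has exponentially decaying tails and is $\kappa'$-smooth for some $\kappa'<\kappa$. Part (a) of the next lemma supplies the noise for the mechanism, and part (b) supplies the test for the lower bound.

**Lemma 4.1.** *Let $\ell\ge1$.*

*(a) If $c>c_\ell(\varepsilon)$, there are finitely many tame laws whose mixtures realize every vector in a neighborhood of the first $2\ell+1$ moments of $\mathrm{Poi}(c)$.*

*(b) If $0\le c<c_\ell(\varepsilon)$, there is a polynomial $g$ of degree at most $2\ell$, positive outside a bounded set, such that $\sum_sg(s)\nu(s)\ge0$ for every $\kappa$-smooth $\nu$, while $Eg(\mathrm{Poi}(c))<0$.*

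Assume from now on that $1/(2\alpha)$ is not an integer, and let $\ell=\lfloor1/(2\alpha)\rfloor$. Then
$$2\ell\alpha<1<(2\ell+2)\alpha. \tag{1}$$
If $\ell\ge1$ and $c>c_\ell(\varepsilon)$, choose $\gamma<1$ with $\gamma c>c_\ell(\varepsilon)$, and put $x_0=\lfloor\gamma d\rfloor$. The moments of $\mathrm{Bin}(x_0,q)$ converge to those of $\mathrm{Poi}(\gamma c)$. For large $n$, Lemma 4.1(a) therefore gives a law $\nu_n$ with exactly the first $2\ell+1$ moments of $\mathrm{Bin}(x_0,q)$. These laws have uniformly exponential tails and are $\kappa'$-smooth for one fixed $\kappa'<\kappa$. If $\ell=0$, the same properties hold for any $c\ge0$ with $x_0=0$ and $\nu_n(s)\propto e^{-\kappa|s|/2}$.

The protocol first finds the blocks with a vanishing share of the budget. This step is a version of the noisy power method (Hardt and Price, 2014), which Suppakitpaisarn and Mukherjee (2025) applied to locally private clustering.

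> **Algorithm 1: Block recovery**
>
> 1. Let $L=\lceil1/\alpha\rceil+2$. Publicly assign the nodes independently and uniformly to layers $V_0,\dots,V_L$. Draw public vectors $X_i\sim N(0,I_k)$ for $i\in V_0$.
> 2. Once the $X_j$ on $V_t$ are known, put $N_t=\max_{j\in V_t}\|X_j\|_2$ and $W_j=X_j/N_t$. For $t=1,\dots,L$, each $i\in V_t$ reports $X_i=\sum_{j\in V_{t-1}}Y_{ij}W_j$ plus independent Laplace noise of scale $\log n$ in each coordinate.
> 3. Each $i\notin V_{L-1}$ reports $\sum_{j\in V_L}Y_{ij}W_j$ with fresh noise of the same scale. Link two nodes if these reports, scaled to unit length, are within $d^{-1/4}$.
> 4. Repeat with the same layers in reverse order. Return the connected components of the union of the links as $\hat\theta$.

> **Algorithm 2: Private synthesis**
>
> 1. Obtain $\hat\theta$ from Algorithm 1. Call the first node of each estimated block its *anchor*.
> 2. Node $i$ sets $x=D_i$, subtracting an independent fair bit if it is an anchor. It reports
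> $$D_i'=x-\mathrm{Bin}\big((x-x_0)_+,q\big)-\xi_i,\qquad \xi_i\sim\nu_n. \tag{2}$$
> 3. For each $b>\hat\theta_i$, node $i$ reports its number of edges into block $b$, plus discrete Laplace noise of scale $\log n$. Sum these reports over block $a$ to get $\tilde m_{ab}$, and draw $m'_{ab}\sim\mathrm{Bin}((\tilde m_{ab})_+,\rho)$.
> 4. Add one to the anchors' degrees where needed to make $(D',m')$ even. Return a draw from the block configuration model with these statistics. In the binary case, delete loops and merge repeated edges.
>
> If $\hat\theta$ does not have $k$ blocks, or the statistics are infeasible, return the empty network.

**Theorem 4.2.** *For all large $n$, Algorithm 2 is $\varepsilon$-relationship DP.*

The accuracy of the algorithm rests on two approximation results.

**Lemma 4.3.** *In either model, $\hat\theta=\theta$ up to the names of the blocks, with probability $1-o(1)$.*

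**Lemma 4.4.** *If $x\sim\mathrm{Poi}(\mu)$ with $d\le\mu\le Ad$, then the squared Hellinger distance between the report (2) and $\mathrm{Poi}(\rho\mu)$ is $O((\log^2n/d)^{2\ell+2})=o(1/n)$.*

## 5 Thinning Bounds for Private Synthesis

### 5.1 The Threshold

**Theorem 5.1.** *Let $\alpha\in(0,1)$ with $1/(2\alpha)$ not an integer, let $\ell=\lfloor1/(2\alpha)\rfloor$, and fix $c\ge0$. Consider the Poisson model, or the binary model with $\alpha<1/3$.*

*(i) If $c>c_\ell(\varepsilon)$, or if $\ell=0$, then Algorithm 2 has $\mathrm{err}_n(\mathcal M,c)\to0$.*

*(ii) If $c<c_\ell(\varepsilon)$, then every sequence of $\varepsilon$-edge DP mechanisms has $\mathrm{err}_n(\mathcal M,c)\to1$. This holds even if the mechanisms are given $\theta$.*

By part (i), every test, confidence set and clustering method behaves on the synthetic network as it would on a real draw with matrix $(1-c/d)B$, up to $o(1)$ in probability. The protocol uses $O(1/\alpha)$ rounds, and each node reports $O(k)$ numbers. By part (ii), a trusted curator cannot improve even the constant.

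### 5.2 The Constants

Let $v=1/(2\sinh^2(\varepsilon/4))$. This is the variance of the discrete Laplace law proportional to $e^{-\kappa|s|}$.

**Theorem 5.2.** *We have $c_1(\varepsilon)=\lfloor v\rfloor+\sqrt{v-\lfloor v\rfloor}$. Moreover, there is a universal constant $C$ such that, for all $\ell\ge1$ and $\varepsilon>0$,*
$$\frac{\ell}{(e^{\varepsilon/2}-1)^2}\le c_\ell(\varepsilon)\le C\ell(1+v).$$

The price therefore has infinitely many jumps as $\alpha\to0$. For $\varepsilon\le1$ and $\alpha<1/2$, it is of order $1/(\alpha\varepsilon^2)$. Its values for $1/4<\alpha<1/2$ are as follows.

| $\varepsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $c_1(\varepsilon)$, edges per node | 31.91 | 7.91 | 1.92 | 0.60 |

## 6 Discussion

Below degree $\sqrt n$, a DCBM can still be replaced by a private network of the same kind, and the fraction of edges given up tends to zero. The amount given up is set by the tails of the noise. Pure privacy forces tails that are at least exponential. In sparser networks, an observer can check more moments of the noise, so more thinning is needed to hide those tails.

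We have not treated the critical cases $\alpha=1/(2\ell)$ and $c=c_\ell(\varepsilon)>0$, or subpolynomial degrees. For the binary model our proof stops at $\alpha<1/3$, where the comparison with the Poisson model ends. The privacy guarantee holds for every input, but the accuracy guarantee assumes the model. Algorithm 2 retains only blocks, degrees and block counts, so it discards features that a DCBM does not describe, such as excess triangles.

## 7 Proofs of Main Results

Except in the proof of Lemma 4.3 and in Sections 7.4 and 7.6, we work only in the Poisson model. Let $\mathsf P$ be the law of $T$, and let $\mathsf Q$ be the product of Poisson laws with the same means. Define
$$Z(T)=(nd)^{-1/2}\big((S_a-\Lambda_a)_a,\ (m_{ab}-\omega_{ab})_{a<b}\big).$$
By Chebyshev's inequality, $\mathsf P(\|Z\|>M)\le C/M^2$. Both halves of Theorem 5.1 use the following comparison.

**Lemma 7.1.** *The law $\mathsf P$ is supported on even vectors. For fixed $M$, uniformly over nonnegative even $t$ with $\|Z(t)\|\le M$, we have $\mathsf P(t)/\mathsf Q(t)=(2^k+o(1))\Phi(Z(t))$, where*
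$$\Phi(z)=\prod_a\sqrt{\frac{\Lambda_a}{2\omega_{aa}}}\exp\Big(\frac{nd\,z_a^2}{2\Lambda_a}-\frac{nd\,(z_a-\sum_{b\ne a}z_{ab})^2}{4\omega_{aa}}\Big).$$

*Proof.* The network can be generated by drawing independent Poisson edge counts for the pairs of blocks, and then giving each edge end in block $a$ to node $i$ with probability $\mu_i/\Lambda_a$. Thus $\mathsf P$ and $\mathsf Q$ give the same law to $m$, and the same multinomial law to $D$ given $(S,m)$. Therefore
$$\frac{\mathsf P(t)}{\mathsf Q(t)}=\prod_a\frac{\Pr\big(2\,\mathrm{Poi}(\omega_{aa}/2)=S_a-\sum_{b\ne a}m_{ab}\big)}{\Pr(\mathrm{Poi}(\Lambda_a)=S_a)}.$$
All $\Lambda_a$ and $\omega_{ab}$ are of order $nd$, and Stirling's formula gives the claim. ∎

### 7.1 The Moment Problem

*Proof of Lemma 4.1.* We begin with an observation. Suppose that a nonconstant polynomial $g$ has nonnegative mean under every tame law. Translating one tame law toward $\pm\infty$ shows that $g$ has even degree and a positive leading coefficient.

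Such a $g$ also has nonnegative mean, possibly infinite, under every $\kappa$-smooth $\nu$. To see this, choose an integer $s_0$ with $g>0$ outside $[-s_0,s_0]$. Outside that interval, replace $\nu(s)$ by $\nu(\pm s_0)e^{-\kappa(|s|-s_0)}$. The resulting measure $\tilde\nu$ is at most $\nu$, so $\sum g\tilde\nu\le\sum g\nu$. For $0<\eta<1$, the measure $\tilde\nu^{1-\eta}$ is proportional to a tame law. Letting $\eta\to0$ gives $\sum g\tilde\nu\ge0$.

Call $\bar c\ge0$ *admissible* if some $\kappa$-smooth $\nu$ has the first $2\ell-1$ moments of $\mathrm{Poi}(\bar c)$ and no larger moment of order $2\ell$. We show that the conclusion of (a) holds for every $c>\bar c$.

The moment vectors of tame laws form a convex subset of $\mathbb R^{2\ell+1}$. Suppose that the moment vector of $\mathrm{Poi}(c)$ is not interior to it. A separating hyperplane gives a nonconstant $g$ of degree at most $2\ell+1$, with nonnegative mean under tame laws and $Eg(\mathrm{Poi}(c))\le0$. By the observation, $g$ has degree at most $2\ell$ and a positive leading coefficient. The $\kappa$-smooth law $\nu'=\nu*\mathrm{Poi}(c-\bar c)$ therefore satisfies
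$$\sum g\nu'\le Eg(\mathrm{Poi}(c))\le0.$$

The ratio $\nu'(s+1)/\nu'(s)$ is an average, with positive weights, of the ratios $\nu(t+1)/\nu(t)$ for $t\le s$. Since $\nu$ is summable, it has both a strict ascent and a strict descent. So for all large $s$, this average lies strictly between $e^{-\kappa}$ and $e^\kappa$. Lower $\nu'(s)$ slightly at one large $s$, where $g(s)>0$, and renormalize. This gives a $\kappa$-smooth law under which $g$ has negative mean, a contradiction.

An interior point of a convex set is interior to the convex hull of finitely many of its points. This proves (a). It also shows that no $c<c_\ell(\varepsilon)$ is admissible.

For such a $c$, the first $2\ell$ moments of $\mathrm{Poi}(c)$ are not a limit of moment vectors of tame laws. Otherwise a weak subsequential limit of those laws would make $c$ admissible, by uniform integrability and Fatou's lemma. Strict separation and the observation now give (b). ∎

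### 7.2 Upper Bound

*Proof of Lemma 4.3.* With probability $1-o(1)$, every layer meets every block in $\Theta(n)$ nodes, and we condition on such layers. Let $U_t$ be the $k\times k$ matrix whose row $a$ is $n^{-1}\sum_{j\in V_t\cap C_a}\psi_jW_j$, and let $\sigma_t$ be its least singular value.

Within one pass, each round uses new pairs of nodes. Given the past, the reports from $V_t$ are therefore
$$X_i=n\psi_i(BU_{t-1})_{\theta_i*}+\zeta_i,$$
where the $\zeta_i$ are independent and centered, with variances $O(d)$. By Bernstein's inequality, $\max_i\|\zeta_i\|\le\sqrt d\log n$ with probability $1-o(1)$. Hence
$$N_tU_t=\Gamma_t\,nB\,U_{t-1}+O_P(\sqrt{d/n}),\qquad N_t\le Cd\|U_{t-1}\|+\sqrt d\log n, \tag{3}$$
where $\Gamma_t$ is diagonal with entries $n^{-1}\sum_{i\in V_t\cap C_a}\psi_i^2=\Theta(1)$.

The matrix $N_0U_0$ has independent centered Gaussian entries of variance $\Theta(1/n)$. Thus $U_0$ has condition number $O_P(1)$, and $1/\sigma_0=O_P(\sqrt n\log n)$. Suppose that $U_{t-1}$ has these two properties. Then the error term in (3) is $o_P(d\sigma_{t-1})$, while all singular values of $\Gamma_tnB$ are $\Theta(d)$. So $U_t$ has condition number $O_P(1)$, and
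$$\frac1{\sigma_t}=O_P\Big(1+\frac{\log n}{\sqrt d\,\sigma_{t-1}}\Big).$$
Since $L\alpha>1$, induction gives $1/\sigma_L=O_P(1)$.

The reports in step 3 equal $n\psi_i(BU_L)_{\theta_i*}+O_P(\sqrt d\log n)$, uniformly in $i$. After normalization, they lie within $O_P(d^{-1/2}\log n)$ of $k$ unit vectors, one for each block. The distances between these vectors are bounded away from zero in probability. The links therefore recover the blocks outside $V_{L-1}$. The reverse pass recovers them outside $V_1\ne V_{L-1}$, and the two passes overlap in every block. ∎

*Proof of Lemma 4.4.* Let $p$ be the mass function of $\mathrm{Poi}(\rho\mu)$, and let $\beta$ be that of $\mathrm{Bin}(x_0,q)$. If $\xi_i$ had law $\beta$, then (2) would be an exact thinning of $x$ whenever $x\ge x_0$. Its law would then be within $e^{-\Omega(d)}$ of $p$.

Since $qx_0\le c$, the function $(1-q+qz)^{-x_0}$ is analytic and uniformly bounded on $|z|\le2$. So $\beta$ has a convolution inverse $\beta^{-1}$ with uniformly exponential tails. The signed measure $w=\nu_n*\beta^{-1}$ satisfies
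$$|w(s)|\le Ce^{-|s|/C},\qquad \sum_s w(s)=1,\qquad \sum_ss^jw(s)=0\quad(1\le j\le2\ell+1).$$
The last property holds because the moment generating functions of $\nu_n$ and $\beta$ agree to order $2\ell+1$. The law of (2) is within $e^{-\Omega(d)}$, in $\|\cdot\|_1$, of $y\mapsto\sum_sw(s)p(y+s)$.

The terms with $|s|>\log^2n$ or $|y-\rho\mu|>\sqrt d\log n$ have total absolute mass $n^{-\omega(1)}$. On the remaining range, $p(y+s)/p(y)=e^{f(s)}$, where
$$f(s)=s\log(\rho\mu)-\log\Gamma(y+s+1)+\log\Gamma(y+1).$$
Here $f'=O(d^{-1/2}\log n)$, and $f^{(j)}=O(d^{1-j})$ for $j\ge2$. The $j$th derivative of $e^f$ is therefore $O((d^{-1/2}\log n)^j)$. Taylor's theorem and the vanishing moments give
$$\sum_{|s|\le\log^2n}w(s)\,p(y+s)=p(y)\Big(1+O\big((d^{-1/2}\log n)^{2\ell+2}\big)\Big).$$
This proves the Hellinger bound, which is $o(1/n)$ by (1). ∎

*Proof of Theorem 5.1(i), Poisson model.* By Lemma 4.3, replacing $\hat\theta$ with $\theta$ changes the law of the output by $o(1)$. The algorithm then applies three kernels to $T$. The kernel $R$ subtracts the anchors' bits, the coordinatewise kernel $K$ performs the rest of steps 2 and 3, and $F$ corrects parity. Let $\mathsf P',\mathsf Q',Z'$ be the analogues of $\mathsf P,\mathsf Q,Z$ for the matrix $\rho B$. By sufficiency, it is enough to show that $\|\mathsf PRKF-\mathsf P'\|_1\to0$.

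First suppose that $T\sim\mathsf Q$, and let $T'$ be its image under $K$. The noise added to $m_{ab}$ is independent of it and is $O_P(\sqrt n\log n)=o_P(\sqrt{\omega_{ab}})$. It therefore changes the Poisson law by $o(1)$. With Lemma 4.4 and the subadditivity of squared Hellinger distance, this gives
$$\|\mathsf QK-\mathsf Q'\|_1\to0. \tag{4}$$
Given $T$ with all $D_i\ge x_0$, the sum $S'_a$ has mean $\rho S_a$ and variance $O(n+qS_a)$. Also $m'_{ab}=\rho m_{ab}+O_P(\sqrt n\log n)$. Hence
$$Z'(T')-Z(T)=o_P(1). \tag{5}$$

We now pass from $\mathsf Q$ to $\mathsf P$. Since $\mathsf P$ is supported on even vectors, $\mathsf PR(t)=2^{-k}\mathsf P(F(t))$. Moreover, $\mathsf Q(F(t))/\mathsf Q(t)=1+o(1)$ when the anchors' degrees are within $\sqrt d\log n$ of their means.

Let $\Phi_M$ be $\Phi$ times a Lipschitz cutoff that equals one for $\|z\|\le M$ and zero for $\|z\|\ge M+1$. For fixed $M$, it is bounded and Lipschitz uniformly in $n$. Lemma 7.1 gives
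$$\|\mathsf PR-\Phi_M(Z)\mathsf Q\|_1\le C/M^2+o(1).$$
Because $\rho\to1$, the same bound holds for $\|\mathsf P'R-\Phi_M(Z')\mathsf Q'\|_1$. By (4) and (5),
$$\|(\Phi_M(Z)\mathsf Q)K-\Phi_M(Z')\mathsf Q'\|_1\le E\big|\Phi_M(Z(T))-\Phi_M(Z'(T'))\big|+\|\Phi_M\|_\infty\|\mathsf QK-\mathsf Q'\|_1\to0 .$$
Letting $M\to\infty$ shows that $\|\mathsf PRK-\mathsf P'R\|_1\to0$. Finally, $F$ undoes $R$ on even vectors, so $\mathsf P'RF=\mathsf P'$. ∎

### 7.3 Lower Bound

Let $D'$ be the degree sequence of the output, and put $\Delta_i=D_i-D_i'$. We first show that privacy forces the empirical law of the $\Delta_i$ to be asymptotically $\kappa$-smooth, whatever the mechanism does. We then show that an observer who knows the parameters can estimate the moments of that law without seeing the input.

**Lemma 7.2.** *Let $g$ be a polynomial that is positive outside a bounded set and has nonnegative mean under every $\kappa$-smooth law. If $D'\in\mathbb Z^n$ is the output of any $\varepsilon$-edge DP mechanism, then $n^{-1}\sum_ig(\Delta_i)\ge-o_P(1)$.*

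*Proof.* Let $\hat\nu(s)=n^{-1}|\{i:\Delta_i=s\}|$. Bernstein's inequality and a union bound over the $2^n$ sets of nodes give
$$E\max_{V\subseteq[n]}\Big|\sum_{i\ne j\in V}\Big(\frac{Y_{ij}}{P_{ij}}-1\Big)\Big|=O(n^2/\sqrt d). \tag{6}$$
Let $Y^{ij}$ be $Y$ with one more edge $ij$. For any function $G\ge0$, the Poisson size-bias identity says that
$$E\Big[\frac{Y_{ij}}{P_{ij}}G(Y,\mathcal M(Y))\Big]=E\,G(Y^{ij},\mathcal M(Y^{ij})).$$
By privacy, the right side is within a factor $e^{\pm\varepsilon}$ of $E\,G(Y^{ij},\mathcal M(Y))$.

Take $G=\mathbf 1\{\Delta_i=\Delta_j=s+1\}\,\varphi$, where $\varphi\ge0$ is a Lipschitz function of $(\hat\nu(s),\hat\nu(s+1))$. With the output held fixed, adding the edge raises $\Delta_i$ and $\Delta_j$ by one and changes $\varphi$ by $O(1/n)$. Summing over $i\ne j$, dividing by $n^2$ and using (6) gives
$$e^{-\varepsilon}E[\hat\nu(s)^2\varphi]-o(1)\le E[\hat\nu(s+1)^2\varphi]\le e^{\varepsilon}E[\hat\nu(s)^2\varphi]+o(1).$$
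Choose $\varphi=(\hat\nu(s+1)^2-e^\varepsilon\hat\nu(s)^2)_+$, and then the same expression with $s$ and $s+1$ exchanged. In each case we get $E\varphi^2\to0$.

Consider any subsequential limit in distribution of $\hat\nu$ in the compact space $[0,1]^{\mathbb Z}$. Almost surely it has mass at most one and satisfies $\nu(s\pm1)\le e^{\varepsilon/2}\nu(s)$ for all $s$. It is thus a nonnegative multiple of a $\kappa$-smooth law, so $\sum g\nu\ge0$. Since $g$ is negative at only finitely many integers, the map $\nu\mapsto\sum g\nu$ is lower semicontinuous. The portmanteau theorem finishes the proof. ∎

Now let $c<c_\ell(\varepsilon)$, so that $\ell\ge1$, and take $g$ from Lemma 4.1(b). Choose small $\delta,\eta>0$ such that
$$Eg(\mathrm{Poi}(ct))\le-3\eta\qquad\text{for }1\le t\le1+\delta. \tag{7}$$

We put a prior on the parameters. Fix $\theta$ with block sizes within one of $n/k$. Draw the $\mu_i$ independently from the density
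$$\pi(\mu)\propto\big[(\mu-d)((1+\delta)d-\mu)\big]^{4\ell+1},\qquad d\le\mu\le(1+\delta)d.$$
Set $\omega_{ab}=nd/(2k^2)$ for $a\ne b$, and $\omega_{aa}=\Lambda_a-\sum_{b\ne a}\omega_{ab}$. For $i\in C_a$ and $j\in C_b$, let $P_{ij}=\mu_i\mu_j\omega_{ab}/(\Lambda_a\Lambda_b)$.

This is a DCBM with expected degrees $\mu_i$. With $\psi_i=\mu_i/((1+\delta)d)$, it has $nB/d=\frac12(kI+\mathbf 1\mathbf 1^T)+O(\delta)+o(1)$. It therefore belongs to $\mathcal P_n$ for small $\delta$ and large $n$.

Define the operator $\mathcal Lf=\mu f-(\mu f)'$, and put
$$h(\mu,y)=\frac{[g(\mathcal L-y)\pi](\mu)}{\pi(\mu)},\qquad \mathcal E=\Big\{\max_i|D_i'-\mu_i|\le\sqrt d\log n\Big\}.$$
The next lemma is a higher-order form of the integration by parts used in fingerprinting and score attacks (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023). It does not use privacy.

**Lemma 7.3.** *Under this prior, for any mechanism that does not depend on $\mu$,*
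$$\mathbf 1_{\mathcal E}\cdot\frac1n\sum_i\big[h(\mu_i,D_i')-g(\Delta_i)\big]=o_P(1).$$

*Proof.* By sufficiency, the law of $D'$ given $(\mu,T)$ depends only on $T$. Extend this kernel arbitrarily to all integer vectors. By Lemma 7.1, $\mathsf P\le C_M\mathsf Q$ on $\{\|Z\|\le M\}$, and the complement has $\mathsf P$-probability at most $C/M^2$. It is therefore enough to prove the claim when $T\sim\mathsf Q$ given $\mu$.

In that case $m$ is independent of $(\mu,D)$. Given $(T,D')$, the $\mu_i$ are independent, with densities proportional to $\pi(\mu)p_\mu(D_i)$, where $p_\mu$ is the $\mathrm{Poi}(\mu)$ mass function. Since $xp_\mu(x)=(\mu\partial_\mu+\mu)p_\mu(x)$, integration by parts gives
$$\int(\mathcal Lf)\,p_\mu(x)\,d\mu=x\int f\,p_\mu(x)\,d\mu$$
whenever $f$ vanishes at both endpoints. Applying this up to $2\ell$ times yields
$$E[h(\mu_i,D_i')\mid T,D']=g(\Delta_i).$$

It remains to bound the conditional variance. We have $(\mathcal L-y)f=(\mu-y-1)f-\mu f'$. By induction, $(\mathcal L-y)^j\pi$ is a fixed linear combination of terms $(\mu-y)^u\mu^r\pi^{(t)}$ with $t\le j$, $u\le j$ and $u/2+r-t\le j/2$. Consequently
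$$|h(\mu,y)|\le Cd^\ell\Big(1+\frac{|\mu-y|}{\sqrt d}\Big)^{2\ell}\Pi(\mu),\qquad \Pi=\sum_{t\le2\ell}\frac{d^t|\pi^{(t)}|}{\pi}.$$
Our choice of exponent in $\pi$ gives $E\,\Pi(\mu_i)^2\le C$.

Up to an event of probability $o(1)$, $\mathcal E$ is contained in $\{\max_i|\Delta_i|\le2\sqrt d\log n\}$, which is determined by $(T,D')$. On this event, the conditional variance of the average is at most
$$\frac{Cd^{2\ell}}{n^2}\sum_iE\Big[\Big(\log n+\frac{|\mu_i-D_i|}{\sqrt d}\Big)^{4\ell}\Pi(\mu_i)^2\ \Big|\ D_i\Big].$$
The mean of this bound is $O(d^{2\ell}\log^{4\ell}n/n)$, which tends to zero by (1). ∎

*Proof of Theorem 5.1(ii), Poisson model.* Consider the event
$$\mathcal A=\mathcal E\cap\Big\{\frac1n\sum_ih(\mu_i,D_i')\le-2\eta\Big\},$$
which depends only on the parameters and the output degrees. For a private mechanism, Lemmas 7.2 and 7.3 give $\Pr(\mathcal A)\to0$.

Now apply Lemma 7.3 to the non-private mechanism that deletes each edge independently with probability $q$. Its output has exactly the target law, so $\Pr(\mathcal E)\to1$. The $\Delta_i$ are the degrees of the deleted network, which is a Poisson DCBM with entries $qP_{ij}=O(1/n)$. Thus $Eg(\Delta_i)=Eg(\mathrm{Poi}(c\mu_i/d))+o(1)$ given $\mu$. The variables $g(\Delta_i)$ have bounded variances and covariances $O(1/n)$. By (7), their average is at most $-3\eta+o_P(1)$, so $\Pr(\mathcal A)\to1$.

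The prior average of the total variation distance therefore tends to one, and so does its supremum. ∎

### 7.4 Binary Networks

Assume that $\alpha<1/3$, so $d^3=o(n)$. Consider the three binary networks with independent edges of probabilities $P_{ij}$, $1-e^{-P_{ij}}$ and $P_{ij}/(1+P_{ij})$. Their squared Hellinger distances are $O(\sum P_{ij}^3)=O(d^3/n)$, so they are within $o(1)$ of each other in total variation. The second is the Poisson network after *erasure*, which deletes loops and merges repeated edges. The third is the Poisson network conditioned to be simple.

We use the enumeration formulas of McKay (1984, 1985). For a degree sequence $(x_i)$ with sum $S$, let $u=\sum_ix_i(x_i-1)/S$. If $\max_ix_i^4=o(S)$, the configuration model is simple with probability $\exp(-u/2-u^2/4+o(1))$. If this condition holds on both sides of a bipartite configuration model, with values $u$ and $u'$, the probability is $\exp(-uu'/2+o(1))$.

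**Lemma 7.4.** *The laws of $T$ in the binary and Poisson models are within $o(1)$ in total variation.*

*Proof.* It suffices to compare the Poisson model with its conditioning on simplicity. Let $T^+=(D_{ib})$, where $D_{ib}=\sum_{j\in C_b}Y_{ij}$. This statistic determines $T$. The likelihood ratio between its two laws is proportional to $\Pr(\text{simple}\mid T^+)$.

Given $T^+$, the pairs of blocks carry independent configuration models. With probability $1-o(1)$ under both laws, their degrees are $O(d)$ and their degree sums are $\Theta(nd)$. McKay's formulas then show that $\log\Pr(\text{simple}\mid T^+)$ is, up to $o(1)$, a fixed quadratic polynomial in the quantities
$$u_{ab}=\sum_{i\in C_a}D_{ib}(D_{ib}-1)\Big/\sum_{i\in C_a}D_{ib}.$$

Under either law, the numerator has mean $\Theta(nd^2)$ and variance $O(nd^3)$, and the denominator has mean and variance $\Theta(nd)$. The means under the two laws differ by factors $1+O(d/n)$. So under both laws,
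$$u_{ab}=\bar u_{ab}\big(1+O_P((nd)^{-1/2}+d/n)\big)$$
for the same deterministic $\bar u_{ab}=O(d)$. The quadratic polynomial is therefore constant up to $O_P(\sqrt{d^3/n}+d^3/n)=o_P(1)$.

Thus the likelihood ratio is a constant times $1+o(1)$ on a set of probability $1-o(1)$ under both laws. That constant must tend to one. ∎

*Proof of Theorem 5.1, binary model.* For (i), Lemma 4.3 again lets us replace $\hat\theta$ with $\theta$. The law of the output then depends on $Y$ only through $T$. By Lemma 7.4 and the Poisson case, the output before erasure is within $o(1)$ of the Poisson target. After erasure it is within $o(1)$ of the binary target.

For (ii), erasure followed by $\mathcal M$ is $\varepsilon$-edge DP on multigraphs. Its output on a Poisson network is within $o(1)$ of the output of $\mathcal M$ on a binary network. Hence $\Pr(\mathcal A)\to0$ for the latter. Since $\mathcal A$ involves the output only through its degrees, Lemma 7.4 applied to $\rho B$ shows that $\Pr(\mathcal A)\to1$ under the binary target. ∎

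### 7.5 Evaluation of the Constants

*Proof of Theorem 5.2.* **The value of $c_1$.** Let $X$ have a $\kappa$-smooth law with mean and variance $c$. Write $c=j+t$ with $j=\lfloor c\rfloor$. Put $G=X-j-1$ if $X>j$, and $G=j-X$ otherwise. Then $\Pr(G=u+1)\ge e^{-\kappa}\Pr(G=u)$ for $u\ge0$, so $G$ stochastically dominates a geometric variable with ratio $e^{-\kappa}$. Hence
$$j+t^2=E(X-j)(X-j-1)=E\,G(G+1)\ge\frac{2e^{-\kappa}}{(1-e^{-\kappa})^2}=v.$$
The left side is continuous and increasing in $c$, and it equals $v$ at $c=\lfloor v\rfloor+\sqrt{v-\lfloor v\rfloor}$. At that value, mix the discrete Laplace laws centered at $j$ and $j+1$ with weights $1-t$ and $t$. The mixture is $\kappa$-smooth, with mean $c$ and variance $v+t(1-t)=c$.

**The lower bound.** Suppose that a $\kappa$-smooth $\nu$ has the first $2\ell$ moments of $\mathrm{Poi}(c)$. The orthonormal Charlier polynomials for $\mathrm{Poi}(c)$ satisfy $\chi_j(s+1)=\chi_j(s)+\sqrt{j/c}\,\chi_{j-1}(s)$. With $\chi=\chi_\ell+\chi_{\ell-1}$, we get
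$$1+\big(1+\sqrt{\ell/c}\big)^2\le\sum_s\nu(s)\chi(s+1)^2\le e^\kappa\sum_s\nu(s)\chi(s)^2=2e^\kappa.$$
Therefore $\sqrt{\ell/c}\le e^\kappa-1$.

**The upper bound.** Suppose that $2\ell\le c<c_\ell(\varepsilon)$, and take $g$ from Lemma 4.1(b). Let $\xi$ have the discrete Laplace law of variance $v$, and put $f(s)=Eg(s-1+\xi)$. This is a nonconstant polynomial of degree at most $2\ell$, and it is nonnegative on $\mathbb Z$. Since $Ez^\xi=[1-\frac v2(z-2+z^{-1})]^{-1}$,
$$g(s)=f(s+1)-\tfrac v2\,[f(s+2)-2f(s+1)+f(s)].$$
Let $X\sim\mathrm{Poi}(c)$, let $\tilde E$ denote expectation after reweighting by $f(X)$, and put $\sigma^2=\tilde E(X-c)^2$. The size-bias identity gives
$$0>\frac{Eg(X)}{Ef(X)}=\tilde E\Big[\frac Xc-\frac v2\cdot\frac{(X-c)^2-X}{c^2}\Big]\ge1-\frac\sigma c-\frac{v\sigma^2}{2c^2}. \tag{8}$$

To bound $\sigma$, let $H(z)=e^{-z}\sum_{s\ge0}f(s)z^s/s!$, a polynomial of degree at most $2\ell$. Put $\tau=\sqrt{2\ell/c}\le1$. Since $f\ge0$,
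$$|H(ce^{i\vartheta})|\le e^{c(1-\cos\vartheta)}H(c)\le e^\ell H(c)\qquad\text{for }|\vartheta|\le\tau.$$
Interpolate $H$ at $2\ell+1$ equally spaced points of this arc. Points $j$ and $j'$ are at distance at least $2c\tau|j-j'|/(\pi\ell)$, and each is within $3c\tau$ of $ce^{\pm\tau}$. Lagrange's formula therefore gives $H(ce^{\pm\tau})\le C^\ell H(c)$. For $u=\pm\tau$, it follows that
$$\tilde E\,e^{u(X-c)}=e^{c(e^u-1-u)}\,\frac{H(ce^u)}{H(c)}\le C^\ell .$$
Hence $\sigma^2\le C\ell^2/\tau^2\le C\ell c$. Substituting into (8) gives $c\le C\ell(1+v)$. ∎

### 7.6 Privacy Guarantee

*Proof of Theorem 4.2.* Adding an edge affects the rows of at most two nodes. In Algorithm 1, each node makes at most four reports. Since $\|W_j\|_2\le1$, each report has sensitivity at most $2\sqrt k$ in $\|\cdot\|_1$. These reports and the counts in step 3 of Algorithm 2 use noise of scale $\log n$, so together they cost $O(1/\log n)$.

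When $D_i$ increases by one, the fair bit and the binomial variable in (2) can be coupled so that the quantity preceding $\xi_i$ increases by zero or one. Since $\nu_n$ is $\kappa'$-smooth, the probability of each report changes by a factor of at most $e^{\kappa'}$. An edge or loop raises the total degree by two, so the degree reports cost $2\kappa'$.

By adaptive composition, the transcript has privacy loss at most $2\kappa'+O(1/\log n)$, which is less than $\varepsilon$ for large $n$. The remaining steps are post-processing. ∎
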